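\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{ftheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Imat}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\CH}{C_{\mathrm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{H\'ajek's approximation is a lower bound\\ for the covariance matrix of rejective sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rejective (conditional Poisson) sampling of $n$ out of $K$ indices, $0<n<K$, with arbitrary generating probabilities in $(0,1)$. We prove that H\'ajek's approximation to the covariance matrix, which uses only the first order inclusion probabilities $\pi_i$, is always a lower bound in the semi-definite order. This confirms a conjecture of Anari, Haqi and Ma. The approximation becomes an upper bound after multiplication by an explicit factor $1+\eps(V)$, where $V=\sum_i\pi_i(1-\pi_i)$ and $\eps(V)\sim 1/(2V)$ is asymptotically optimal. We also show that, for $K\geq3$, the standard additive iteration for computing generating probabilities from inclusion probabilities converges for every target in $(0,1)^K$ with sum $n$, when started at that target.
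\end{abstract}

\section{Introduction}
This paper determines how closely the first order inclusion probabilities of rejective sampling pin down the matrix of second order inclusion probabilities. A rejective sample $S\subseteq[K]=\{1,\ldots,K\}$ is obtained by including each index $i$ independently with probability $p_i\in(0,1)$ and conditioning on $|S|=n$, where $0<n<K$. We write $\pi_i=\P(i\in S)$ and $\pi_{ij}=\P(i,j\in S)$, denote the indicator vector of $S$ by $\one_S$ and the diagonal matrix with diagonal $x$ by $D_x$, and set
\[
\Sigma_n=\E[\one_S\one_S^\top],\qquad v_i=\pi_i(1-\pi_i),\qquad V=\sum_i v_i .
\]
H\'ajek \cite{hajek64} showed in 1964 that $\pi_i\pi_j-\pi_{ij}\approx v_iv_j/V$ as $V\to\infty$. Our central result turns this approximation into a pair of inequalities.

\begin{ftheorem}
For every rejective sampling design we have, in the semi-definite order,
\[
D_v-\frac{vv^\top}{V}\;\preceq\;\Sigma_n-\pi\pi^\top\;\preceq\;\big(1+\eps(V)\big)\Big(D_v-\frac{vv^\top}{V}\Big),
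\]
where $\eps$ is an explicit function with $\eps(V)\leq\min\{1,2/V\}$ and $2V\eps(V)\to1$ as $V\to\infty$.
\end{ftheorem}

The lower bound has no error term, and neither bound requires $K$, $n$ or $V$ to be large or the $\pi_i$ to stay away from $0$ and $1$. Our second result concerns the passage from $\pi$ back to $p$. For $K\geq 3$ we prove that the iteration commonly used for this purpose always converges.

We first explain where the two questions come from. Section~\ref{sec_main} states the results precisely, compares them with earlier work and derives consequences for Hadamard products and for entropy. The proofs are in Section~\ref{sec_proofs}, and Appendix~\ref{sec_sharp} shows that the constants in the theorem above are optimal.

\subsection{Motivation and rejective sampling model}
In terms of the weights $w_i=p_i/(1-p_i)$ and their elementary symmetric polynomials $e_k$, rejective sampling is the distribution
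\[
\P(S=I)=\frac1{e_n}\prod_{i\in I}w_i\qquad\text{for }|I|=n .
\]
Every vector in
\[
\Dn=\{x\in(0,1)^K:\ \|x\|_1=n\}
\]
is the vector of inclusion probabilities of exactly one such distribution, and this distribution has maximal entropy among all designs of size $n$ with these inclusion probabilities \cite{cdl94}. This makes it a reference design in survey sampling \cite{hajek81,tille06}. Ruetz and Schnass use it to model the supports of sparse signals whose atoms occur with unequal frequencies \cite{rs21,rs22,rs23}. In both fields one is given $\pi$, and two difficulties follow.

The first is that $\Sigma_n$ has no simple expression in terms of $\pi$. In survey sampling it determines the variance $a^\top Ca$ of an estimator $\sum_{i\in S}a_i$, where $C=\Sigma_n-\pi\pi^\top$. It is customary to replace $C$ by H\'ajek's matrix
\begin{equation}\label{eq_hajek}
\CH=D_v-\frac{vv^\top}{V},\qquad\text{for which}\qquad a^\top\CH a=\min_{t\in\R}\sum_iv_i(a_i-t)^2 .
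\end{equation}
For a given finite population one would like to know the sign and the size of the resulting error. In dictionary learning $\Sigma_n$ enters through Hadamard (entrywise) products $A\odot\Sigma_n$. This led Ruetz and Schnass \cite{rs22} to look for non-asymptotic bounds on $\Sigma_n$, in operator norm and in the semi-definite order, that involve only $\pi$. Their paper is our starting point.

The second difficulty is that drawing a sample requires $p$. Write $\pi[p]$ for the inclusion probabilities generated by $p$. The usual way to solve $\pi[p]=\pi$, going back to Aires \cite{aires00} and Deville, see \cite[Chapter~5]{tille06}, is to iterate
\begin{equation}\label{eq_iteration}
p^{(0)}=\pi,\qquad p^{(k+1)}=p^{(k)}+\pi-\pi[p^{(k)}] .
\end{equation}
This is Newton's method with the Jacobian replaced by the identity, which is plausible for large $V$. In general it is not even evident that the iterates remain probabilities.

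\section{Main results}\label{sec_main}
We begin by locating $\pi_i$ in terms of $p_i$ alone. This is what will keep the iteration \eqref{eq_iteration} inside $\Dn$.

\begin{lemma}[Comparison bound]\label{lem_comparison}
For $p\in\Dn$ and $\pi=\pi[p]$ we have
\[
\frac{p_i^2}{1-p_i+p_i^2}\;\leq\;\pi_i\;\leq\;\frac{p_i}{1-p_i+p_i^2}\qquad\text{for all }i .
\]
\end{lemma}

\noindent In particular $\pi_i\leq\frac43p_i$, which sharpens the bound $\pi_i\leq2p_i$ of \cite{rs21,rs22}. To state the main theorem we define
\[
\eps(V)=\int_0^1\exp\big(-\max\{V-1,0\}\,(1-t^2)\big)\,\mathrm dt .
\]
From $1-t^2\geq1-t$ we get $\eps(V)\leq\min\{1,2/V\}$, and Laplace's method gives $2V\eps(V)\to1$.

\begin{theorem}[Semi-definite order \& operator norm bounds]\label{th_main}
Consider rejective sampling with $0<n<K$ and any $p\in(0,1)^K$. The matrix $W$ with zero diagonal and off-diagonal entries $W_{ij}=\pi_i\pi_j-\pi_{ij}$ has exactly one positive eigenvalue, and
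\begin{equation}
C\succeq\CH. \tag{a}
\end{equation}
In the other direction,
\begin{equation}
C\preceq(1+\eps(V))\,\CH. \tag{b}
\end{equation}
Moreover, for every $A\in\R^{K\times K}$,
\begin{equation}
\|A\odot(\Sigma_n-\pi\pi^\top-D_v)\|\leq\frac2V\,\|D_v[A-A\odot\Imat\,]D_v\| . \tag{c}
\end{equation}
\end{theorem}

\noindent By (a), H\'ajek's formula never overestimates a variance. By (a) and (b), the correlation matrix $D_v^{-1/2}CD_v^{-1/2}$ has one zero eigenvalue and $K-1$ eigenvalues in $[1,1+\eps(V)]$. Since its trace is $K$, the amounts by which these exceed $1$ add up to exactly $1$. So the $k$-th largest is at most $1+1/k$, however small $V$ may be. In (c), the matrix $\pi\pi^\top+D_v$ is the analogue of $\Sigma_n$ for independent (Poisson) sampling with probabilities $\pi$.

H\'ajek's approximation was refined by Boistard, Lopuha\"a and Ruiz-Gazen \cite{blr12}, again for $V\to\infty$. Known non-asymptotic upper bounds include $C\preceq D_\pi-\pi\pi^\top/n$, due to Qualit\'e \cite{qualite08}, and $C\preceq2D_\pi$ in \cite{rs22}. Our proof of (b) builds on the partition of pairs of samples used in \cite{rs22}. Inequality (a) was conjectured by Anari, Haqi and Ma \cite{ahm26} in connection with correlated sampling. The closest result we know of is by Cesari and Colomboni \cite{cc26}, who proved $C\succeq\frac12\CH$.

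The matrix with zero diagonal and entries $\pi_{ij}$ is well known to have at most one positive eigenvalue, for every Lorentzian distribution \cite{bh20}. The statement about $W$ does not follow from that theory. Indeed, if we choose independently and uniformly one index from $\{1,2\}$ and one from $\{3,4\}$, the design is strongly Rayleigh \cite{bbl09}, but $W$ has two positive eigenvalues. We will rely instead on an inequality between products of Schur polynomials.

\begin{example}[Dictionary learning]
The analysis of a dictionary update in \cite{rs22} rests on the bound $\|H\odot\Sigma_n\|\leq\kappa\|D_\pi HD_\pi\|$ for matrices $H$ with zero diagonal, where $\kappa=(1+\|\pi\|_\infty)(1-\|\pi\|_\infty)^{-2}$. This constant is large as soon as a single atom occurs in nearly all signals. Since $v_i\leq\pi_i$, part (c) gives
\[
\|H\odot\Sigma_n-D_\pi HD_\pi\|\leq\frac2V\,\|D_\pi HD_\pi\| .
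\]
So $\kappa$ may be replaced by $1+2/V$, and for large $V$ the formula for Poisson sampling holds with a small relative error, whatever the value of $\|\pi\|_\infty$.
\end{example}

Because the constant in (a) is exactly one, the inequality is also a concavity statement. For $\pi\in\Dn$ let $P_\pi$ be the rejective design and $Q_\pi$ the Poisson design with inclusion probabilities $\pi$. We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

\begin{corollary}[Entropy bounds]\label{cor_entropy}
The entropy lost by fixing the sample size, $\mathrm{Ent}(Q_\pi)-\mathrm{Ent}(P_\pi)$, is a concave function of $\pi\in\Dn$. For all $\pi,\pi'\in\Dn$ we have
\[
\tfrac12\,\mathrm{KL}(Q_{\pi'}\|Q_\pi)\leq\mathrm{KL}(P_{\pi'}\|P_\pi)\leq\mathrm{KL}(Q_{\pi'}\|Q_\pi).
\]
\end{corollary}

\noindent Thus an error in the inclusion probabilities never costs more relative entropy in the rejective model than in the Poisson model. Our last result justifies the usual way of fitting the model.

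\begin{theorem}[From inclusion to generating probabilities]\label{th_iteration}
Let $K\geq3$ and $0<n<K$.
\begin{itemize}
\item[(a)] For distinct $p,p'\in\Dn$ we have $\|(p-\pi[p])-(p'-\pi[p'])\|_1<\|p-p'\|_1$.
\item[(b)] For every $\pi\in\Dn$ the iterates \eqref{eq_iteration} stay in $\Dn$ and converge geometrically to the unique $p^\star\in\Dn$ with $\pi[p^\star]=\pi$.
\item[(c)] With $V$ computed from the target $\pi$, the asymptotic rate satisfies
\[
\limsup_{k\to\infty}\|p^{(k)}-p^\star\|_1^{1/k}\leq(1+\eps(V))\exp(2/V)-1 ,
\]
which is $O(1/V)$ as $V\to\infty$.
\end{itemize}
\end{theorem}

\noindent Chen, Dempster and Liu \cite{cdl94} proved convergence of a different, multiplicative scheme. We are not aware of an earlier proof for \eqref{eq_iteration} that covers all targets.

\section{Proof of main results}\label{sec_proofs}
We will repeatedly use \emph{complementation}: the complement of $S$ is a rejective sample of size $K-n$ with generating probabilities $1-p_i$ and weights $1/w_i$.

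Lemma~\ref{lem_comparison} follows from a quantitative form of Darroch's rule \cite{darroch64} for the mode of a sum of Bernoulli variables.

\begin{lemma}\label{lem_ratio}
Let $Z$ be a finite sum of independent Bernoulli variables with mean $k+\delta$, where $k$ is an integer and $\delta\geq0$. Then $\P(Z=k+1)\geq\min\{\delta,1\}\,\P(Z=k)$. If $\delta\leq1$, then also $\P(Z=k)\geq(1-\delta)\,\P(Z=k+1)$.
\end{lemma}
\begin{proof}
Hoeffding \cite{hoeffding56} showed that, for a fixed number of summands and a fixed mean, the minimum of $\E g(Z)$ for any function $g$ is attained when all success probabilities other than $0$ and $1$ are equal. For the first claim we may therefore assume that $Z-\ell$ is binomial with parameters $N$ and $q\in(0,1)$ for some integer $\ell$. We may also assume $\delta>0$ and $\P(Z=k)>0$. Then $j=k-\ell\geq0$ and $Nq=j+\delta$, so
\[
\frac{\P(Z=k+1)}{\P(Z=k)}=\frac{(N-j)q}{(j+1)(1-q)}\geq\frac{Nq}{j+1}=\frac{j+\delta}{j+1}\geq\min\{\delta,1\}.
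\]
The second claim is the first one applied to the number of failures.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_comparison}]
Let $Z$ count the selected indices other than $i$ before conditioning. Its mean is $(n-1)+(1-p_i)$, and
\begin{equation}\label{eq_r}
\pi_i=\frac{p_i}{p_i+(1-p_i)r_i},\qquad\text{where}\quad r_i=\frac{\P(Z=n)}{\P(Z=n-1)} .
\end{equation}
Lemma~\ref{lem_ratio} gives $1-p_i\leq r_i\leq1/p_i$, which is the claim.
\end{proof}

For Theorem~\ref{th_main} we need two standard facts on symmetric functions \cite[Sections~I.3 and~I.5]{macdonald95}. Let $f_k$ be the elementary symmetric polynomials of $M$ positive numbers, with $f_0=1$ and $f_k=0$ for $k<0$ or $k>M$. For a partition $\lambda=(\lambda_1,\ldots,\lambda_\ell)$ put
\[
E_\lambda(f)=\det(f_{\lambda_a-a+b})_{a,b=1}^\ell .
\]
First, by the dual Jacobi--Trudi identity, $E_\lambda(f)$ is the Schur polynomial of the conjugate partition, evaluated at these numbers. Hence
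\begin{equation}\label{eq_positive}
E_\lambda(f)\geq0,\quad\text{with strict inequality if }\lambda_1\leq M .
\end{equation}
Second, two applications of Pieri's rule give
\begin{equation}\label{eq_pieri}
E_\lambda(f)\,f_r f_t=\sum_\mu\big([x^ry^t]\,s_{\mu/\lambda}(x,y)\big)\,E_\mu(f).
\end{equation}
Here $s_{\mu/\lambda}$ is the skew Schur polynomial, and its coefficient of $x^ry^t$ counts the semistandard fillings of the diagram $\mu/\lambda$ with $r$ ones and $t$ twos. The next lemma is the key inequality.

\begin{lemma}\label{lem_schur}
Let $1\leq n\leq M$ and $A_k=E_{\lambda^k}(f)$, where
\[
\lambda^0=(n-1,n-1,n-1),\quad\lambda^1=(n,n-1,n-1),\quad\lambda^2=(n,n,n-1),\quad\lambda^3=(n,n,n).
\]
Then
\begin{align}
A_1f_nf_{n-1}&\leq A_0(f_n^2+f_{n+1}f_{n-1})+A_3f_{n-1}f_{n-2},\label{eq_schur1}\\
A_2f_nf_{n-1}&\leq A_3(f_{n-1}^2+f_nf_{n-2})+A_0f_nf_{n+1}.\label{eq_schur2}
\end{align}
\end{lemma}
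\begin{proof}
We expand both sides of \eqref{eq_schur1} using \eqref{eq_pieri}. By \eqref{eq_positive} it suffices to compare the coefficients of each $E_\mu$ that occurs on the left. For such a $\mu$ no column of $\mu/\lambda^1$ has three cells. Hence $\mu_3\in\{n-1,n\}$, $\mu_4\leq n-1$ and $\mu_6=0$.

Suppose $\mu_3=n$. Then column $n$ of $\mu/\lambda^1$ consists of the cells in rows 2 and 3, which must contain $1$ and $2$. Deleting them maps the fillings with $n$ ones and $n-1$ twos injectively to fillings of $\mu/\lambda^3$ with $n-1$ ones and $n-2$ twos. So the coefficient on the left is at most the one in $A_3f_{n-1}f_{n-2}$.

Suppose $\mu_3=n-1$. Then $\mu/\lambda^0$ consists of the diagrams $\kappa=(\mu_1-n+1,\mu_2-n+1)$ and $\nu=(\mu_4,\mu_5)$, which share no row or column. Thus $s_{\mu/\lambda^0}=s_\kappa s_\nu$ and $s_{\mu/\lambda^1}=s_{\kappa/(1)}s_\nu$. In two variables, omitting terms whose index is not a partition,
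\[
s_{\kappa/(1)}=s_{(\kappa_1-1,\kappa_2)}+s_{(\kappa_1,\kappa_2-1)},\qquad
(x+y)s_\kappa=s_{(\kappa_1,\kappa_2+1)}+s_{(\kappa_1+1,\kappa_2)} .
\]
Multiplication by $xy$ adds one to both parts of the index. Therefore $xy\,s_{\mu/\lambda^1}\leq(x+y)s_{\mu/\lambda^0}$ holds coefficient by coefficient. At $x^{n+1}y^n$ this says that the coefficient of $E_\mu$ on the left of \eqref{eq_schur1} is at most the one in $A_0(f_n^2+f_{n+1}f_{n-1})$. This proves \eqref{eq_schur1}.

Now replace the $M$ numbers by their reciprocals and $n$ by $M+1-n$. This turns $f_{n+k}$ into $f_{n-1-k}/f_M$. Reversing rows and columns in the determinants shows that it turns $A_k$ into $A_{3-k}/f_M^3$. So \eqref{eq_schur1} becomes \eqref{eq_schur2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
\textbf{(a)} The plan is to represent the $\pi_{ij}$ through an indefinite bilinear form, to split off a part of rank at most three, and to show that what remains of $\Sigma_n-D_v$ is diagonally dominant.

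Let $F(s)=\prod_k(1+w_ks)=\sum_ke_ks^k$. For formal Laurent series $g,h$ in $s$ define
\[
\ip gh=\frac1{e_n}\,[s^n]\,(Fgh),\qquad\text{and put}\qquad g_i=\frac{w_is}{1+w_is}.
\]
Then $\ip11=1$, $\ip{g_i}1=\pi_i$ and $\ip{g_i}{g_j}=\pi_{ij}$ for $i\neq j$.

Let $\mathcal P$ be the span of $s^{-1},1,s$. The Gram matrix of this basis is $G=(e_{n-a-b}/e_n)_{a,b=-1}^1$. Reversing its three columns and using \eqref{eq_positive} gives
\begin{equation}\label{eq_detG}
\det G=-E_{(n,n,n)}(e)/e_n^3<0 .
\end{equation}
So the form is non-degenerate on $\mathcal P$, and there is a unique decomposition $g_i=\hat g_i+\tilde g_i$ with $\hat g_i\in\mathcal P$ and $\tilde g_i$ orthogonal to $\mathcal P$. Let $\hat\Sigma$ be the matrix with entries $\ip{\hat g_i}{\hat g_j}$, including $i=j$. We claim that
\begin{equation}\label{eq_claim}
\Sigma_n-\hat\Sigma-D_v\succeq0 .
\end{equation}
It is enough to show that this symmetric matrix has non-positive off-diagonal entries and non-negative row sums.

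\emph{Off-diagonal entries.} For $i\neq j$ the entry is $\ip{\tilde g_i}{\tilde g_j}$. Consider the $4\times4$ matrix of products between $(s^{-1},1,s,g_i)$ and $(s^{-1},1,s,g_j)$. Its determinant equals $\det G\cdot\ip{\tilde g_i}{\tilde g_j}$. On the other hand, the first list is obtained from the functions $s^a/(1+w_is)$, $a=-1,0,1,2$, by the matrix
\[
\begin{pmatrix}1&w_i&0&0\\0&1&w_i&0\\0&0&1&w_i\\0&0&w_i&0\end{pmatrix},
\]
whose determinant is $-w_i^2$, and likewise for $j$. If $e'_k$ are the elementary symmetric polynomials of the weights other than $w_i,w_j$, then
\[
\Big\langle\frac{s^a}{1+w_is},\frac{s^b}{1+w_js}\Big\rangle=\frac{e'_{n-a-b}}{e_n}.
\]
Reversing four columns does not change a determinant, so
\[
\det G\cdot\ip{\tilde g_i}{\tilde g_j}=w_i^2w_j^2\,E_{(n-1,n-1,n-1,n-1)}(e')/e_n^4\geq0 .
\]
By \eqref{eq_detG} we get $\ip{\tilde g_i}{\tilde g_j}\leq0$.

\emph{Row sums.} Fix $i$. Since $\sum_jg_j=sF'/F$, the product rule gives
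\[
\sum_j\hat\Sigma_{ij}=\sum_j\ip{\hat g_i}{g_j}=\frac1{e_n}[s^n]\big(s(F\hat g_i)'-sF\hat g_i'\big)=n\pi_i-b_i,
\qquad b_i:=\ip{s\hat g_i'}1 .
\]
Row $i$ of $\Sigma_n$ sums to $n\pi_i$, so we have to show $b_i\geq v_i$.

To do so we compute $\hat g_i$. Write $w=w_i$ and let $f_k$ be the elementary symmetric polynomials of the other $K-1$ weights, so that $e_k=f_k+wf_{k-1}$. With $A_0,\ldots,A_3$ as in Lemma~\ref{lem_schur} set
\[
h(s)=A_0s^{-1}-A_1+A_2s-A_3s^2,\qquad Q=A_3+A_2w+A_1w^2+A_0w^3>0 .
\]
The $A_k$ are the maximal minors of the $4\times3$ matrix with rows $(f_r,f_{r+1},f_{r+2})$, $r=n,n-1,n-2,n-3$, where $A_k$ omits the row $r=n-k$. The alternating sum of the rows weighted by these minors vanishes, that is,
\[
A_0f_{n+1-a}-A_1f_{n-a}+A_2f_{n-1-a}-A_3f_{n-2-a}=0\qquad\text{for }a=-1,0,1 .
\]
This says that $h/(1+ws)$ is orthogonal to $\mathcal P$. Further $h(-1/w)=-Q/w^2$, so the numerator of
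\[
g_i-\frac{w^2}Q\cdot\frac{h}{1+ws}=\frac{ws-w^2h(s)/Q}{1+ws}
\]
vanishes at $s=-1/w$. The quotient therefore lies in $\mathcal P$ and equals $\hat g_i$. Its coefficients of $s$ and $s^{-1}$ are $wA_3/Q$ and $-w^2A_0/Q$. Hence
\[
b_i=\frac{w(A_3e_{n-1}+wA_0e_{n+1})}{e_nQ},\qquad\text{while}\qquad v_i=\frac{wf_{n-1}f_n}{e_n^2}.
\]
We insert $e_k=f_k+wf_{k-1}$ and sort by powers of $w$. The constant and cubic terms cancel, leaving
\begin{align*}
\frac{e_n^2Q}w\,(b_i-v_i)
&=w\,\big[A_3(f_{n-1}^2+f_nf_{n-2})+A_0f_nf_{n+1}-A_2f_nf_{n-1}\big]\\
&\quad+w^2\big[A_0(f_n^2+f_{n+1}f_{n-1})+A_3f_{n-1}f_{n-2}-A_1f_nf_{n-1}\big].
\end{align*}
Both brackets are non-negative by Lemma~\ref{lem_schur}. This proves \eqref{eq_claim}.

\emph{Signature.} As $W=D_v-C$, inequality \eqref{eq_claim} reads $W\preceq\pi\pi^\top-\hat\Sigma$. Since $\ip{\hat g_i}1=\pi_i$, this means
\[
a^\top Wa\leq-\ip{h_a}{h_a}\qquad\text{for }a\in\R^K\text{ and }h_a=\sum_ia_i(\hat g_i-\pi_i).
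\]
All $h_a$ lie in the orthogonal complement of $1$ in $\mathcal P$. By \eqref{eq_detG} and $\ip11=1$, the form has one positive and one negative direction on this plane. So $W$ has at most one positive eigenvalue. From $C\one=0$ we get $W\one=v$ and $\one^\top W\one=V>0$, so it has exactly one.

Finally, let $v^\top a=0$. Then $a^\top Wa\leq0$, since otherwise $W$ would be positive definite on the span of $\one$ and $a$. Thus $a^\top Ca\geq a^\top D_va=a^\top\CH a$. As $C\one=\CH\one=0$, this inequality between $C$ and $\CH$ extends to all $a\in\R^K$. \hfill\textbf{(a)}\checkmark

\medskip\noindent\textbf{(b)} Let $S'$ be an independent copy of $S$, and let $B=S\triangle S'$ have size $2m$. As observed in \cite{rs22}, the probability of a pair $(S,S')$ depends only on $S\cap S'$ and $B$. Given these two sets, $S\setminus S'$ is therefore a uniformly random half of $B$. For $m\geq1$ the entries of $\one_S-\one_{S'}$ on $B$ are then signs with pairwise correlation $-1/(2m-1)$. Hence
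\begin{equation}\label{eq_pairs}
2\,a^\top Ca=\E\bigg[\frac{2m}{2m-1}\sum_{i\in B}a_i^2-\frac1{2m-1}\Big(\sum_{i\in B}a_i\Big)^2\bigg],
\end{equation}
where the bracket vanishes for $m=0$. Dropping the last term and using $\P(i\in B)=2v_i$ together with the symmetry between $S$ and $S'$, we get
\[
a^\top Ca\leq\sum_i(1+c_i)v_ia_i^2,\qquad c_i=\E\Big[\frac1{2m-1}\,\Big|\,i\in S\setminus S'\Big].
\]
Given $i\in S\setminus S'$, the sets $S\setminus\{i\}$ and $S'$ are independent rejective samples from $[K]\setminus\{i\}$. An index $j\neq i$ then belongs to $S$ with probability $x_j=\pi_j-W_{ij}/\pi_i$ and is missing from $S'$ with probability $y_j=1-\pi_j-W_{ij}/(1-\pi_i)$.

Rejective samples are negatively associated \cite{jp83,bbl09}. In particular $W_{ij}\geq0$, and $\E\prod_j\varphi_j(\one_S(j))\leq\prod_j\E\varphi_j(\one_S(j))$ for non-negative functions $\varphi_j$ that are all increasing or all decreasing. Now $m-1$ counts the indices $j\neq i$ in $S\setminus S'$. Applying the product inequality first to $S'$ and then to $S$ gives, for $0<z\leq1$,
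\[
\E[z^{m-1}\mid i\in S\setminus S']\leq\prod_{j\neq i}\big(1-(1-z)x_jy_j\big)\leq\exp\Big(-(1-z)\sum_{j\neq i}x_jy_j\Big).
\]
Since $\sum_jW_{ij}=v_i$, we have
\[
\sum_{j\neq i}x_jy_j\geq\sum_{j\neq i}\Big(v_j-\frac{W_{ij}}{\min\{\pi_i,1-\pi_i\}}\Big)=V-v_i-\max\{\pi_i,1-\pi_i\}\geq V-1 .
\]
Writing $1/(2m-1)=\int_0^1t^{2(m-1)}\mathrm dt$ we conclude that $c_i\leq\eps(V)$. It remains to replace $a$ by $a-t\one$, which leaves $a^\top Ca$ unchanged, and to minimise over $t$ as in \eqref{eq_hajek}. \hfill\textbf{(b)}\checkmark

\medskip\noindent\textbf{(c)} By (a) the matrix $R=V D_v^{-1}(C-\CH)D_v^{-1}$ is positive semi-definite. It has unit diagonal, and $W_{ij}=v_iv_j(1-R_{ij})/V$ for all $i,j$. With $X=D_v[A-A\odot\Imat\,]D_v$ we therefore get
\[
A\odot(\Sigma_n-\pi\pi^\top-D_v)=-A\odot W=\tfrac1V(R\odot X-X).
\]
Schur's inequality for positive semi-definite $R$ gives $\|R\odot X\|\leq\max_iR_{ii}\,\|X\|=\|X\|$, see e.g.\ \cite{rs22}, and the claim follows. \hfill\textbf{(c)}\checkmark
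\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_entropy}]
Rejective designs form an exponential family in the parameters $\log w_i$. Its log-partition function $\log e_n$ has gradient $\pi$ and Hessian $C$, and its Legendre transform is $-\mathrm{Ent}(P_\pi)$. The second derivative of $-\mathrm{Ent}(P_\pi)$ in a direction $b$ with $\one^\top b=0$ is thus $\sup_a(2a^\top b-a^\top Ca)$. By \eqref{eq_hajek}, the same supremum with $\CH$ in place of $C$ equals $\sum_ib_i^2/v_i$, which is the second derivative of $-\mathrm{Ent}(Q_\pi)$.

As $\CH\preceq C\preceq2\CH$, the first of these second derivatives lies between one half of the second and the second itself. This gives concavity. In both families the relative entropy is the remainder of the first order Taylor expansion of the negative entropy around $\pi$, evaluated at $\pi'$. The integral form of the remainder yields the two inequalities.
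\end{proof}

For Theorem~\ref{th_iteration} we need one more auxiliary result. Let $\pi(m)$ denote the inclusion probabilities for sample size $m$ and fixed weights. They increase with $m$, see e.g.\ \cite{rs22}, and we show that consecutive increments are comparable.

\begin{lemma}\label{lem_increments}
Let $0<n<K$ and $\rho=e_{n-1}e_{n+1}/e_n^2$. The probability vectors $\xi^-=\pi(n)-\pi(n-1)$ and $\xi^+=\pi(n+1)-\pi(n)$ satisfy $\xi^\pm\geq\frac\rho{2-\rho}\,\xi^\mp$ entrywise.
\end{lemma}
\begin{proof}
Fix $i$ and use $w$, $f_k$ and $A_0$ as in the proof of Theorem~\ref{th_main}(a). Put $L_m=e_m^2-e_{m-1}e_{m+1}$ and $L'_m=f_m^2-f_{m-1}f_{m+1}$. These are the determinants $E_{(m,m)}$, so they are positive for $0\leq m\leq K$ and $0\leq m\leq K-1$ respectively. From $\pi_i(m)=wf_{m-1}/e_m$ we obtain
\[
\xi_i^-=\frac{wL'_{n-1}}{e_{n-1}e_n},\qquad\xi_i^+=\frac{wL'_n}{e_ne_{n+1}} .
\]
Inserting $L_m=L'_m+w(f_mf_{m-1}-f_{m+1}f_{m-2})+w^2L'_{m-1}$ and expanding gives
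\[
L'_{n-1}L_n-L'_nL_{n-1}=w(f_n+wf_{n-1})A_0\geq0 .
\]
With $\sigma_m=e_m^2/L_m\geq1$ it follows that
\[
\frac{\xi_i^-}{\xi_i^+}\geq\frac{L_{n-1}e_{n+1}}{L_ne_{n-1}}=\frac{\sigma_n-1}{\sigma_{n-1}}\qquad\text{for all }i .
\]
Both vectors sum to one, so $\sigma_n\leq\sigma_{n-1}+1$. This holds for every $0<n<K$, and trivially for $n=K$. Complementation turns $\sigma_m$ into $\sigma_{K-m}$, so also $\sigma_{n-1}\leq\sigma_n+1$. Hence $\xi_i^-/\xi_i^+\geq(\sigma_n-1)/(\sigma_n+1)=\rho/(2-\rho)$. The other inequality follows by complementation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_iteration}]
\textbf{(a)} We show that at every $p\in\Dn$ the derivative of $p\mapsto p-\pi[p]$ has $\ell_1$-norm less than one on the vectors with zero sum. Integration along segments then gives the claim. The unit ball of this subspace is the convex hull of the halved differences of two standard basis vectors. So we fix $i\neq j$, let a dot denote the derivative in the direction $\dot p_i=1$, $\dot p_j=-1$, and have to show $\|\dot p-\dot\pi\|_1<2$.

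\emph{Reduction to four inequalities.} By complementation and by exchanging $i,j$ we may assume that $\delta=1-p_i-p_j$ and $\Delta=p_i-p_j$ are non-negative. Put
\[
u=p_ip_j,\qquad t=(1-p_i)(1-p_j)=u+\delta,\qquad s=1-u-t=\tfrac12(1-\delta^2+\Delta^2).
\]
Let $Z$ count the selected indices other than $i,j$ before conditioning, and set
\[
x=\frac{\P(Z=n-2)}{\P(Z=n-1)},\qquad y=\frac{\P(Z=n)}{\P(Z=n-1)},\qquad N=ux+s+ty .
\]
As $\E Z=n-1+\delta$, Lemma~\ref{lem_ratio} gives
\begin{equation}\label{eq_xy}
x\leq1,\qquad\delta\leq y\leq1/(1-\delta).
\end{equation}
The pair $(\one_S(i),\one_S(j))$ has the distribution
\[
\omega_{11}=\frac{ux}N,\qquad\omega_{00}=\frac{ty}N,\qquad\omega_{10}=\frac{p_i(1-p_j)}N,\qquad\omega_{01}=\frac{(1-p_i)p_j}N .
\]
From $\dot u=\dot t=-\Delta$ and $\dot N=\Delta(2-x-y)$ we get
\[
\alpha:=-\dot\omega_{11}=\frac{\Delta x(1-\delta+\delta y)}{N^2}\geq0,\qquad
\beta:=-\dot\omega_{00}=\frac{\Delta y(1+\delta-\delta x)}{N^2}\geq0 .
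\]
With $\gamma:=-\dot\omega_{01}$ we have $\dot\omega_{10}=\alpha+\beta+\gamma$, $\dot\pi_i=\beta+\gamma$ and $\dot\pi_j=-\alpha-\gamma$.

Let $\xi^-,\xi^+$ be the increments of Lemma~\ref{lem_increments} for the other $K-2$ indices at sample size $n-1$. If $x=0$ or $y=0$, the corresponding increment only appears with coefficient zero and may be taken to be any probability vector. On these indices $\pi$ equals a constant plus $\omega_{00}\xi^+-\omega_{11}\xi^-$. They therefore contribute
\[
\|\alpha\xi^--\beta\xi^+\|_1=\alpha+\beta-2\Omega,\qquad\Omega=\sum_k\min\{\alpha\xi_k^-,\beta\xi_k^+\}\geq0 .
\]
Adding $|1-\beta-\gamma|+|1-\alpha-\gamma|$ we arrive at
\[
\tfrac12\|\dot p-\dot\pi\|_1=\max\{1-\gamma,\ \dot\omega_{10}-1,\ \alpha,\ \beta\}-\Omega .
\]
So it suffices to prove $\gamma>0$, $\dot\omega_{10}<2$, $\alpha<1$ and $\beta-\Omega<1$. The first holds because $1/\omega_{01}=1+w_ix+y/w_j+w_i/w_j$ has positive derivative.

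\emph{Proof of $\dot\omega_{10}<2$.} We have
\[
\Gamma:=N^2(2-\dot\omega_{10})=N(2N-1-\Delta)+\Delta\,p_i(1-p_j)(2-x-y).
\]
Suppose first $N\geq1$. By \eqref{eq_xy} and $p_i\leq1-\delta$ the last term is at least $-\Delta\delta$. Hence $\Gamma\geq1-\Delta-\delta=2p_j>0$.

Now suppose $z:=2N-1<1$. Since $K\geq3$ we have $x+y>0$, which with \eqref{eq_xy} gives $ux+ty>\delta^2$. Thus $z>\delta^2+\Delta^2$. We further have
\[
t(2-x-y)\geq u(1-x)+t(1-y)=1-N,\qquad
\frac{p_i(1-p_j)}t=\frac{1-(\delta-\Delta)}{1+(\delta-\Delta)}\geq1-2(\delta-\Delta).
\]
Substituting these bounds yields
\[
2\Gamma\geq z(1+z-2\Delta)-2\Delta(\delta-\Delta)(1-z).
\]
The first term is positive as $z>\Delta^2$, which settles the case $\delta\leq\Delta$. If $\delta>\Delta$, we use $z>2\Delta\delta$ to get
\[
z(1+z-2\Delta)>2\Delta\delta\big(1-2\Delta(1-\delta)\big)\geq2\Delta(\delta-\Delta),
\]
and again $\Gamma>0$.

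\emph{Proof of $\alpha<1$.} We have $\Delta<s$ and $N^2\geq s(s+2ux+2ty)$. As $x\leq1$,
\[
x(1-\delta+\delta y)=x(s+2u+\delta y)\leq s+2ux+2ty ,
\]
so $\alpha\leq\Delta/s<1$.

\emph{Proof of $\beta-\Omega<1$.} If $y\leq1$, then $y(1+\delta-\delta x)\leq y(s+2t)\leq s+2ty$, and the same argument gives $\beta<1$. It remains to treat the case $y>1$, $\beta\geq1$, in which $\delta>0$ by \eqref{eq_xy}.

Put $T=1-\delta+\delta y\geq1$. We have $\Delta^2=(1-\delta)^2-4u\leq(1-\delta)^2(1-u)^4$ and $N\geq s+ty\geq T-u\geq T(1-u)$. Therefore
\begin{equation}\label{eq_beta}
1\leq\beta\leq\frac{(1-\delta^2)y}{T^2}.
\end{equation}
We draw three conclusions. From $T^2\geq4\delta(1-\delta)y$ we get $\delta\leq1/3$. From $T\geq1$ we get $y\geq\beta$ and $(1-\delta)y\geq3/4$. Finally, the right-hand side of \eqref{eq_beta} decreases in $\delta$, and $\delta\geq\delta_0:=1-1/y$ by \eqref{eq_xy}. As $y-1\geq\delta_0$, this gives
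\[
\beta\leq\frac{1+\delta_0}{1+2\delta_0^2}\leq\frac98 .
\]
The distribution of $Z$ is log-concave, so $\P(Z=n-1-k)\leq x^k\,\P(Z=n-1)$ for $k\geq1$. The identity $\E[Z-(n-1)-\delta]=0$ then implies
\[
\frac5{12}\leq(1-\delta)y-\delta\leq\sum_{k\geq1}(k+\delta)x^k .
\]
For $x\leq1/5$ the sum is at most $19/48<5/12$, so $x>1/5$. In particular Lemma~\ref{lem_increments} applies with $\rho=xy$, and gives $\Omega\geq\min\{\alpha,\beta xy/2\}$. Using $1/y\geq1-\delta$ we find
\[
\frac\alpha\beta\geq\frac{xT}{y(1+\delta)}\geq x\,\frac{1-\delta+\delta^2}{1+\delta}>\frac7{60}>\frac19 ,
\]
so $\beta-\alpha<\frac89\beta\leq1$. Also $\beta-\beta xy/2\leq\beta-\beta^2/10\leq639/640$. Together these show $\beta-\Omega<1$. \hfill\textbf{(a)}\checkmark

\medskip\noindent\textbf{(b)} Fix the target $\pi$. Let $\mathcal K$ be the set of $p\in\Dn$ such that $p_i\in[\pi_i^2,\sqrt{\pi_i}]$ whenever $\pi_i\leq1/2$, and $1-p_i\in[(1-\pi_i)^2,\sqrt{1-\pi_i}]$ otherwise. This set is compact and convex and contains $\pi$. We claim that $p\in\mathcal K$ implies $p^+:=p+\pi-\pi[p]\in\mathcal K$.

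The entries of $p^+$ sum to $n$, and by complementation it suffices to check an index with $\pi_i\leq1/2$. Lemma~\ref{lem_comparison} gives
\[
\pi_i-\frac{p_i^2(1-p_i)}{1-p_i+p_i^2}\;\leq\;p_i^+\;\leq\;\pi_i+\frac{p_i(1-p_i)^2}{1-p_i+p_i^2}.
\]
The left fraction is at most $p_i^2(1-p_i^2)\leq\pi_i(1-\pi_i)$, so $p_i^+\geq\pi_i^2$. If $\pi_i\leq1/4$, the right fraction is at most $p_i(1-p_i)\leq\sqrt{\pi_i}-\pi_i$. If $1/4<\pi_i\leq1/2$, it is at most $\frac4{27}\cdot\frac43<\frac1{\sqrt2}-\frac12\leq\sqrt{\pi_i}-\pi_i$. So $p_i^+\leq\sqrt{\pi_i}$ in both cases.

By the proof of (a) and compactness, the norm of the derivative of $p\mapsto p^+$ is bounded on $\mathcal K$ by a constant less than one. Banach's fixed point theorem gives geometric convergence to some $p^\star$ with $\pi[p^\star]=\pi$. By (a) there is no other such point in $\Dn$. \hfill\textbf{(b)}\checkmark

\medskip\noindent\textbf{(c)} The asymptotic rate is at most the spectral radius of the derivative at $p^\star$ on vectors with zero sum. This derivative is $\Imat-CD_q^{-1}$, where $q_i=p_i^\star(1-p_i^\star)$. Put $\tau_i=v_i/q_i$. The non-zero eigenvalues of $D_v^{-1/2}CD_v^{-1/2}$ lie in $[1,1+\eps(V)]$ by Theorem~\ref{th_main}. By the min-max principle those of $D_q^{-1/2}CD_q^{-1/2}$, which are the eigenvalues of $CD_q^{-1}$ on vectors with zero sum, lie in $[\min_i\tau_i,(1+\eps(V))\max_i\tau_i]$.

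By \eqref{eq_r}, $\tau_i=r_i/(p_i^\star+(1-p_i^\star)r_i)^2$ lies between $r_i$ and $1/r_i$. So it suffices to show $|\log r_i|\leq2/V$. Put $\overline r=e_n/e_{n-1}$ and $\underline r=e_{n+1}/e_n$. As $r_i=f_n/f_{n-1}$, the increments of Lemma~\ref{lem_increments} can be written as
\[
\xi_i^-=(1-\pi_i)(\overline r/r_i-1),\qquad\xi_i^+=\pi_i(r_i/\underline r-1).
\]
They are non-negative, so $\underline r\leq r_i\leq\overline r$ and $\xi_i^-+\xi_i^+\geq v_i\log(\overline r/\underline r)$. Summing over $i$ gives $\log(\overline r/\underline r)\leq2/V$. Since $\|p^\star\|_1=n$, Lemma~\ref{lem_ratio} also gives $\underline r\leq1\leq\overline r$, and hence $|\log r_i|\leq2/V$. \hfill\textbf{(c)}\checkmark
\end{proof}

\appendix
\section{Optimality of the constants}\label{sec_sharp}
For Lemma~\ref{lem_comparison}, fix $p_i$, take $n=1$, make the other generating probabilities equal and let $K\to\infty$. Then $r_i=\sum_{j\neq i}w_j\to1-p_i$, so the upper bound is approached. Complementation gives the same for the lower bound.

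For equal weights we have $C=\frac K{K-1}\CH$. So the factor $1$ in Theorem~\ref{th_main}(a) cannot be replaced by a larger absolute constant.

For Theorem~\ref{th_main}(b), let $K=2n$, with $n$ light indices of weight $\lambda/n$ and $n$ heavy indices of weight $n/\lambda$. Let $a_i=1$ on light and $a_i=-1$ on heavy indices. All $v_i$ are equal, so $a^\top\CH a=V=\E m$ in the notation of \eqref{eq_pairs}. The number $J$ of light indices in $S$ satisfies $\P(J=k)\propto\binom nk^2(\lambda/n)^{2k}$. As $n\to\infty$ it converges, with all its moments, to the distribution proportional to $\lambda^{2k}/k!^2$.

Let $J'$ be the corresponding number for $S'$, so that $m\leq J+J'$. With probability tending to one, $S$ and $S'$ select disjoint sets of light indices and omit disjoint sets of heavy indices. In that case $m=J+J'$ and $\sum_{i\in B}a_i=0$. Since $4m^2/(2m-1)\geq2m+1$ for $m\geq1$, formula \eqref{eq_pairs} gives
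\[
a^\top Ca\geq V+\tfrac12\,\P(J+J'\geq1)-o(1)\qquad\text{as }n\to\infty .
\]
If we then let $\lambda\to\infty$, the probability tends to one and $V\to\infty$. So Theorem~\ref{th_main}(b) fails for some designs with arbitrarily large $V$ if $\eps(V)$ is replaced by $c/V$ with $c<1/2$.

\end{document}
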